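# Second-Order Bounds with the Best Translation in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtracting a common number from all payoffs of a round leaves the regret unchanged, but it can change a second-order regret bound completely. We ask what it costs to obtain the second-order bound of Cesa-Bianchi, Mansour and Stoltz for the translation that is best in hindsight. Let $D^2$ be the largest sum of squared translated payoffs of a leading action. With $N$ actions and a single translation, the optimal main term is asymptotically $D\sqrt{2\ln N}$. We show that for the best of all translations it is $(2\sqrt2/3)\,D(\ln N)^{3/2}$. For the best of $K=N^{o(1)}$ candidate translations it is $(1+1/2+\cdots+1/K)\,D\sqrt{2\ln N}$. When ties between leaders are broken by a fixed rule, a new forecaster reduces the cost of $K$ candidates to an additive term of order $D\ln K$, and this order is optimal. All these orders of magnitude are attained without prior knowledge of the payoffs.

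## 1. Introduction

In prediction with expert advice, a forecaster repeatedly assigns probabilities to $N$ actions and tries to earn almost as much as the best action. Second-order bounds control the shortfall, or regret, by sums of squared payoffs. Cesa-Bianchi, Mansour and Stoltz (2007) proved such a bound for their forecaster `prod`. Its main term is of order
$$\sqrt{(\ln N)\max_{t\le n}Q_t^*}\,,\tag{1}$$
where $Q_t^*$ is the sum of the squared payoffs, up to time $t$, of the action that leads at time $t$. If several actions lead, the smallest sum is taken.

The quantity (1) depends on where the zero of the payoff scale is placed in each round, whereas the regret does not. A forecaster may therefore subtract a number $\mu_t$ from all payoffs of round $t$ before running `prod`. Natural choices are zero, the smallest payoff, the largest payoff and the forecaster's own reward. The three authors point out that the right choice is hard to guess, and they argue that bounds unaffected by translations are more fundamental. For `prod`, they obtain such a bound by committing to the last choice.

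We ask whether one has to commit at all. *Can a forecaster achieve (1) for the sequence $\mu_1,\dots,\mu_n$ that turns out to be best, and at what price?* The minimum of (1) over all translations is the largest translation-invariant quantity below (1). A translation-invariant forecaster that satisfies (1) automatically satisfies this minimum. So the question is also what invariance costs.

The maximum over the successive leaders in (1) is what makes the question meaningful. Much later work replaces it by the sum of squares of a single comparison action. Such a bound cannot be minimized in hindsight, because translating by that action's own payoffs reduces it to zero.

We determine the price, including its leading constant: the factor $\sqrt{2\ln N}$ becomes $(2\sqrt2/3)(\ln N)^{3/2}$. We also find that the exponent drops from $3/2$ to $1$ when all translations are evaluated on the same leader. For a single translation this distinction has no effect on the optimal main term.

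## 2. An overview of the results

At each round $t$ the forecaster chooses a distribution $(p_{1,t},\dots,p_{N,t})$ over $N\ge2$ actions. Then the payoffs $x_{1,t},\dots,x_{N,t}\in\mathbb R$ are revealed, and the forecaster earns $\widehat x_t=\sum_kp_{k,t}x_{k,t}$. Let $X_{k,t}=x_{k,1}+\cdots+x_{k,t}$ and $X_t^*=\max_kX_{k,t}$. A *leader* at time $t$ is an action with $X_{k,t}=X_t^*$. We write
$$r_t=X_t^*-X_{t-1}^*-\widehat x_t,\qquad \mathrm{Reg}_{s,n}=\sum_{t=s+1}^nr_t,\qquad E_n=\max_{t\le n}\max_{i,k}|x_{i,t}-x_{k,t}|.$$
The regret is $\mathrm{Reg}_n=\mathrm{Reg}_{0,n}$. Note that $r_t\le E_t$ for every forecaster.

We denote by $x_k$ the payoff sequence of action $k$. For a sequence $z$ we put $\|z\|_{s,t}^2=z_{s+1}^2+\cdots+z_t^2$ and $\|z\|_t=\|z\|_{0,t}$. Finally, $H_K=1+1/2+\cdots+1/K$.

### 2.1. Translations chosen in hindsight

A *translation* is any real sequence $\mu$. Let $k_t^*$ be the leader at time $t$ with the smallest index, which we call the *designated leader*. Define
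$$D_n(\mu)=\max_{t\le n}\ \min_{k\text{ leader at }t}\|x_k-\mu\|_t,\qquad D'_n(\mu)=\max_{t\le n}\|x_{k_t^*}-\mu\|_t .$$
Thus $D_n(0)^2$ is the maximum in (1). We have $D_n(\mu)\le D_n'(\mu)$, with equality when there are no ties.

Moving $\mu_t$ to the nearest point of $[\min_kx_{k,t},\max_kx_{k,t}]$ increases neither quantity, so we always assume that $\mu_t$ lies in this interval. Set
$$D_n=\min_\mu D_n(\mu),\qquad D_n'=\min_\mu D_n'(\mu).$$

We also consider a list of $K$ *candidates* $\mu^1,\dots,\mu^K$. The values $\mu_t^j$ are revealed at the end of round $t$. They may depend on the payoffs and on the forecaster's distribution in that round.

The payoff sequences themselves form a nearly optimal list:
$$\min_jD_n(x_j)\le2D_n,\qquad\min_jD_n'(x_j)\le2D'_n.\tag{2}$$
To see this, take an optimal $\mu$, let $j$ be the leader on which it is evaluated at time $n$, and use the triangle inequality.

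### 2.2. Minimax regret

Let $\mathcal V(N,K)$ be the limit, as $E\downarrow0$, of the minimax regret when the adversary chooses the horizon, the payoffs and $K$ candidates subject to $E_n\le E$ and $\min_jD_n(\mu^j)\le1$. The limit exists by monotonicity, and it isolates the coefficient of the second-order term. Define $\mathcal V(N,\infty)$ in the same way with the constraint $D_n\le1$. Define $\mathcal V'$ by using $D'$ in place of $D$.

**Theorem 1.** *As $N\to\infty$:*

*(a)* $\mathcal V(N,\infty)\sim\frac{2\sqrt2}{3}(\ln N)^{3/2}$;

*(b)* $\mathcal V(N,K)\sim H_K\sqrt{2\ln N}$, *provided that* $\ln K=o(\ln N)$;

*(c)* $\mathcal V'(N,K)=(1+o(1))\sqrt{2\ln N}+\Theta(\ln K)$ *for* $K\le N$, *and* $\mathcal V'(N,\infty)=\Theta(\ln N)$.

By (b), choosing in hindsight between just two translations costs a factor $3/2$. By (c), with a designated leader there is asymptotically no cost if and only if $\ln K=o(\sqrt{\ln N})$.

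The upper bounds are Theorems 2, 3 and 4, and they are nonasymptotic. The lower bounds are Theorems 6 and 7. Theorem 5 removes all prior knowledge at the cost of a constant factor.

### 2.3. Comparison with earlier bounds

The second-order bounds we know of fix the translation by a rule chosen in advance. Those of de Rooij et al. (2014), Gaillard et al. (2014), Koolen and van Erven (2015) and Freund et al. (2026) center the payoffs at the forecaster's reward. Those of Hazan and Kale (2010) and Steinhardt and Liang (2014) center each action at its mean or at a prediction of its payoff.

Chen, Luo and Wei (2021) allow any single rule. For bounded payoffs, their regret against each action $k$ is $O\big(\|x_k-\mu\|_n\sqrt{\ln(Nn)}+\ln(Nn)\big)$. One can also learn the best of several predictions that are announced *before* each round (Rakhlin and Sridharan, 2013). Chen, Luo and Wei note that this method breaks down for rules that depend on the current payoffs, which is the case treated here.

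The quantity $D_n$ is at most $D_n(\mu)$ for every rule, including translation by the rewards of any forecaster. It can be far smaller than what the usual rules give. For example, take arbitrary signs $z_t$ and let
$$x_{1,t}=z_t,\qquad x_{2,t}=z_t\pm n^{-1/2},\qquad x_{3,t}=\begin{cases}z_t-2,&t\text{ odd},\\ z_t+1,&t\text{ even}.\end{cases}$$
Action 3 never leads, so $D'_n\le1$, and our bounds give constant regret. Translating by zero, or by the smallest, largest or average payoff, gives $D_n(\mu)$ of order $\sqrt n$. In general our bounds are not comparable with bounds that involve only the final best action.

The averaging scheme of Section 3.1 adapts a known way of combining $K$ on-line algorithms at the cost of a factor $O(\ln K)$; see Borodin et al. (1992), Azar et al. (1993) and, for regret bounds, Bhaskara et al. (2020). To our knowledge the following are new: the question itself, the fact that this factor is unavoidable for translations, the sharp constant in (a), and the additive bound in (c).

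## 3. Forecasters for the best translation

In this section and in Section 4.1 the forecaster is given two numbers $D,E>0$. We begin with a form of the logarithmic inequality behind `prod`. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$.

**Lemma 1.** *Let $\lambda>0$ and $c=\lambda+E$. For all $z\ge-E$,*
$$c\ln(1+z/c)\ge z-z^2/(2\lambda).\tag{3}$$
*Hence, if $u,u'$ are distributions on a finite set, $u$ has full support, and $z_i\ge -E$ for all $i$, then*
$$\sum_i(u_i'-u_i)z_i\le\frac1{2\lambda}\sum_iu_i'z_i^2+(\lambda+E)\,\mathrm{KL}(u'\|u).\tag{4}$$

*Proof.* The difference of the two sides of (3) vanishes at $0$. Its derivative is $z\big(1/\lambda-1/(c+z)\big)$, and the second factor is nonnegative for $z\ge -E$. This proves (3).

By Jensen's inequality,
$$\sum_iu_i'\ln(1+z_i/c)\le\mathrm{KL}(u'\|u)+\ln\sum_iu_i(1+z_i/c)\le\mathrm{KL}(u'\|u)+\frac1c\sum_iu_iz_i .$$
Multiplying by $c$ and applying (3) gives (4). ∎

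We use the exponential form of `prod`, as do Hazan and Kale (2010) and Steinhardt and Liang (2014). Fix a candidate $\mu$, a nonempty set $\mathcal I$ of actions and a starting time $s$. Put $\lambda=D/\sqrt{2\ln|\mathcal I|}$ and $c=\lambda+E$. At round $t+1>s$, the forecaster `prod`$(\mu)$ gives each $k\in\mathcal I$ a probability proportional to
$$w_{k,t}=\exp\left(\frac1c\Big(X_{k,t}-\frac{\|x_k-\mu\|_{s,t}^2}{2\lambda}\Big)\right).$$
If $|\mathcal I|=1$, it plays the only action of $\mathcal I$.

**Lemma 2.** *Let $s\le s'\le t$ and $E_t\le E$. If some leader $k\in\mathcal I$ at time $t$ satisfies $\|x_k-\mu\|_{s,t}\le D$, then* `prod`$(\mu)$ *has*
$$\mathrm{Reg}_{s',t}\le D\sqrt{2\ln|\mathcal I|}+E\ln|\mathcal I| .$$

*Proof.* If $|\mathcal I|=1$, the reward over these rounds is $X_t^*-X_{k,s'}\ge X_t^*-X_{s'}^*$.

Otherwise let $\Phi_\tau=c\ln\sum_{i\in\mathcal I}w_{i,\tau}$. For $s<\tau\le t$, inequality (3) with $z=x_{i,\tau}-\mu_\tau$ gives
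$$\Phi_\tau-\Phi_{\tau-1}\le\mu_\tau+c\ln\big(1+(\widehat x_\tau-\mu_\tau)/c\big)\le\widehat x_\tau .$$
Moreover $\Phi_{s'}\le X_{s'}^*+c\ln|\mathcal I|$ and $\Phi_t\ge X_t^*-D^2/(2\lambda)$. Hence $\mathrm{Reg}_{s',t}\le c\ln|\mathcal I|+D^2/(2\lambda)$, which is the claimed bound. ∎

The next lemma controls an average of forecasters that are discarded over time.

**Lemma 3.** *Suppose that forecaster $j$ has weight $w_j>0$ and is used in rounds $s+1,\dots,t_j$, where $t_j>s$. Suppose that its regret satisfies $\mathrm{Reg}^j_{s',t_j}\le B$ for all $s\le s'\le t_j$. Let $W_t=\sum_{j:t_j\ge t}w_j$ and $n=\max_jt_j$. Then the weighted average of the forecasters in use satisfies, for all $s\le s'\le n$,*
$$\mathrm{Reg}_{s',n}\le B\sum_j\frac{w_j}{W_{t_j}} .$$

*Proof.* We have $r_t=\sum_{j:t_j\ge t}w_jr_t^j/W_t$, and $1/W_t$ is nondecreasing. If $t_j>s'$, summation by parts writes $\sum_{t=s'+1}^{t_j}r_t^j/W_t$ as a combination of the sums $\mathrm{Reg}^j_{\tau,t_j}$, $s'\le\tau<t_j$. The coefficients are nonnegative and add up to $1/W_{t_j}$. Since $B\ge0$, summing over $j$ proves the claim. ∎

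### 3.1. Finitely many candidates ($K$)

The forecaster `prod-avg` runs `prod`$(\mu^j)$ for every $j$, on all actions and with $s=0$. At round $t$ it plays the uniform average of those for which $D_{t-1}(\mu^j)\le D$.

**Theorem 2.** *If $\min_jD_n(\mu^j)\le D$ and $E_n\le E$, then for all $s\le n$ the forecaster* `prod-avg` *has*
$$\mathrm{Reg}_{s,n}\le H_K\Big(D\sqrt{2\ln N}+E(1+\ln N)\Big).$$

*Proof.* Let $t_j\le n$ be the last round in which $j$ is used. Lemma 2 applies at time $t_j-1$, and round $t_j$ adds at most $E$. So Lemma 3 applies with unit weights and $B=D\sqrt{2\ln N}+E(1+\ln N)$. The candidate with the $i$-th largest $t_j$ has $W_{t_j}\ge i$, which gives the factor $H_K$. ∎

### 3.2. Arbitrary translations

Theorem 2 and (2) give the main term $2\sqrt2\,D(\ln N)^{3/2}$ when $D_n\le D$. This is three times the optimum, for two reasons.

First, an action within distance $D$ of the best translation is much closer to it on most time intervals. This will remove the factor $2$ in (2). Second, the test that discards candidates also discards possible comparison actions. So the number of actions on which `prod` must be run decreases, and this will gain a factor $2/3$.

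Let $L=\ln N$, $S=\lceil L^{1/2}\rceil$, $\ell=1+L^{1/4}$ and $D_+=(1+S^{-1/2})D$. The forecaster `prod-all` works in epochs. It counts the *failures* of each action, much as weighted majority counts mistakes (Littlestone and Warmuth, 1994). An epoch that starts after round $s$ proceeds as follows.

1. Let $\mathcal I$ be the set of actions with fewer than $S$ failures. An action $j\in\mathcal I$ with $f$ failures receives the weight $w_j=e^{-\ell f}$ and is declared *active*. Let $W=\sum_{j\in\mathcal I}w_j$.
2. In each round, play the weighted average of the forecasters `prod`$(x_j)$ over the active $j$. These are run on $\mathcal I$, with starting time $s$ and parameters $D_+$ and $E$.
3. An active $j$ *fails* at round $t$ if no leader $k\in\mathcal I$ at time $t$ satisfies $\|x_k-x_j\|_{s,t}\le D_+$. It is then inactive for the rest of the epoch.
4. The epoch ends as soon as the total active weight is at most $e^{-\ell}W$.

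**Theorem 3.** *There is an absolute constant $C$ such that, if $D_n\le D$ and $E_n\le E$, then* `prod-all` *has*
$$\mathrm{Reg}_n\le\frac{2\sqrt2}{3}\,D(\ln N)^{3/2}+C\,D(\ln N)^{5/4}+C\,E(\ln N)^2 .$$

*Proof.* Fix $\mu$ with $D_n(\mu)\le D$. We first show, by induction on $t\le n$, that
$$\|x_j-\mu\|_t\le D\quad\Longrightarrow\quad j\text{ has fewer than }S\text{ failures up to time }t.\tag{5}$$
This is clear for $t=0$. Suppose that $j$ fails at a round $t'\le t$, in an epoch that starts after round $s$. Some leader $k$ at time $t'$ has $\|x_k-\mu\|_{t'}\le D$. By (5) at time $s<t$, this leader belongs to $\mathcal I$. Since $j$ fails,
$$\|x_j-\mu\|_{s,t'}\ge\|x_j-x_k\|_{s,t'}-D>D/\sqrt S .$$
Different failures of $j$ occur in different epochs. So $S$ failures would give $\|x_j-\mu\|_t^2>D^2$, and (5) follows. In particular $\mathcal I$ is never empty.

Next we bound the size $N_i$ of $\mathcal I$ in epoch $i=0,1,\dots$. When an epoch ends, the active actions have total weight at most $e^{-\ell}W$. The other weights are multiplied by $e^{-\ell}$ or dropped. Hence the total weight is multiplied by at most $2e^{-\ell}$. Each action of $\mathcal I$ has weight at least $e^{-\ell S}$. With $\Lambda=L+\ell S$ and $\ell'=\ell-\ln2$, we obtain
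$$0\le\ln N_i\le\Lambda-i\ell' .$$
In particular there are at most $1+\Lambda/\ell'$ epochs.

In epoch $i$, Lemmas 2 and 3 apply as in the proof of Theorem 2, with $B=D_+\sqrt{2\ln N_i}+E(1+L)$. The active weight exceeds $e^{-\ell}W$ in every round that is played. Ordering the actions by decreasing $t_j$, we get
$$\sum_j\frac{w_j}{W_{t_j}}\le\int_0^W\frac{dz}{\max\{z,e^{-\ell}W\}}=1+\ell .$$
We sum over the epochs and compare $\sum_i\sqrt{2(\Lambda-i\ell')}$ with an integral:
$$\mathrm{Reg}_n\le(1+\ell)\left[D_+\Big(\sqrt{2\Lambda}+\frac{2\sqrt2}{3\ell'}\Lambda^{3/2}\Big)+E(1+L)\Big(1+\frac\Lambda{\ell'}\Big)\right].$$
The three ratios $D_+/D$, $(1+\ell)/\ell'$ and $\Lambda/L$ are all $1+O(L^{-1/4})$. This gives the stated bound. ∎

## 4. An additive bound for a designated leader

All candidates with $D'_t(\mu^j)\le D$ lie within distance $D$ of one known sequence, namely $x_{k_t^*}$. We use this fact to replace the factor $H_K$ by an additive term.

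### 4.1. Known bounds ($D$ and $E$)

Let $u$ be a distribution on pairs $(j,k)$ of a candidate and an action, and let $q$ be its marginal on the candidates. Put
$$v_t(q)=\sum_jq_j\|\mu^j\|_t^2-\Big\|\sum_jq_j\mu^j\Big\|_t^2 .$$
This is the sum, over the first $t$ rounds, of the variance of the candidates under $q$. Unlike the cumulative variance in the analysis of weighted majority, it evaluates every past round under the same distribution.

Let $\lambda=D/\sqrt{2\ln(NK)}$, write $\mathrm{Ent}$ for Shannon entropy, and define
$$F_t(u)=\sum_{j,k}u_{j,k}\Big(X_{k,t}-\frac{\|x_k-\mu^j\|_t^2}{2\lambda}\Big)-\frac{v_t(q)}{2D}+(\lambda+E)\,\mathrm{Ent}(u)+(2D+E)\,\mathrm{Ent}(q).$$
Let $\mathcal A_t=\{j:D_t'(\mu^j)\le D\}$. At round $t+1$, the forecaster `prod-var` maximizes $F_t$ over the distributions on $\mathcal A_t\times\{1,\dots,N\}$. It plays the marginal of the maximizer on the actions.

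**Theorem 4.** *If $\min_jD'_n(\mu^j)\le D$ and $E_n\le E$, then for all $s\le n$ the forecaster* `prod-var` *has*
$$\mathrm{Reg}_{s,n}\le D\sqrt{2\ln(NK)}+2D\ln K+E\ln(NK^2).$$

*Proof.* Fix $t<n$. Let $u$ be a maximizer of $F_t$ and let $\Phi_t=F_t(u)$. The term $\mathrm{Ent}(u)$ has infinite inward slope at the boundary of the simplex, so $u$ has full support on $\mathcal A_t\times\{1,\dots,N\}$.

Let $u'$ be another distribution on this set, with marginal $q'$. The first-order term of $F_t$ at $u$ vanishes, so
$$F_t(u')=F_t(u)-(\lambda+E)\mathrm{KL}(u'\|u)-(2D+E)\mathrm{KL}(q'\|q)+\frac1{2D}\Big\|\sum_j(q_j'-q_j)\mu^j\Big\|_t^2 .$$
By the definition of $\mathcal A_t$ and Pinsker's inequality,
$$\Big\|\sum_j(q_j'-q_j)\mu^j\Big\|_t=\Big\|\sum_j(q_j'-q_j)(\mu^j-x_{k_t^*})\Big\|_t\le D\sum_j|q_j'-q_j|\le D\sqrt{2\,\mathrm{KL}(q'\|q)} .$$
Therefore
$$F_t(u')\le F_t(u)-(\lambda+E)\mathrm{KL}(u'\|u)-(D+E)\mathrm{KL}(q'\|q).\tag{6}$$

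Now consider round $t+1$. Put
$$z_{j,k}=x_{k,t+1}-\mu^j_{t+1},\qquad z_j=\mu_{t+1}^j-\sum_iq_i'\mu_{t+1}^i .$$
These numbers are all at least $-E$, and
$$\begin{aligned}F_{t+1}(u')-F_t(u')-\widehat x_{t+1}={}&\sum_{j,k}(u'_{j,k}-u_{j,k})z_{j,k}-\frac1{2\lambda}\sum_{j,k}u'_{j,k}z_{j,k}^2\\&+\sum_j(q_j'-q_j)z_j-\frac1{2D}\sum_jq_j'z_j^2 .\end{aligned}$$
By (4), the first line on the right is at most $(\lambda+E)\mathrm{KL}(u'\|u)$. By (4) with $D$ in place of $\lambda$, the second line is at most $(D+E)\mathrm{KL}(q'\|q)$. Adding (6) gives $F_{t+1}(u')\le\Phi_t+\widehat x_{t+1}$. Since $\mathcal A_{t+1}\subseteq\mathcal A_t$, we conclude that
$$\Phi_{t+1}\le\Phi_t+\widehat x_{t+1}.\tag{7}$$

The penalties in $F_s$ are nonnegative, so
$$\Phi_s\le X_s^*+(\lambda+E)\ln(NK)+(2D+E)\ln K .$$
Evaluating $F_n$ at the point mass on $(j,k_n^*)$, for some $j\in\mathcal A_n$, gives $\Phi_n\ge X_n^*-D^2/(2\lambda)$. It remains to sum (7) and substitute the value of $\lambda$. ∎

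The computation leading to (6), made at an arbitrary interior point, shows that $F_t$ is strictly concave. Each round thus requires one concave maximization.

By (2), if $D_n'\le D$ we may use the candidates $x_1,\dots,x_N$ with parameter $2D$. This gives
$$\mathrm{Reg}_n\le4D\ln N+4D\sqrt{\ln N}+3E\ln N.\tag{8}$$

**Remark 1.** The difference between Theorems 2 and 4 is not confined to exact ties. Suppose that any action within $\Delta$ of $X_t^*$ may count as a leader. The same proofs give Theorem 2 with an extra term $H_K\Delta$. They give Theorem 4 with an extra term $\Delta$, for any on-line choice of designated near-leaders. What matters is whether all candidates are evaluated on the same action.

### 4.2. Unknown bounds

We now remove the parameters by a doubling trick, and combine the bounds at the same time.

**Theorem 5.** *There are an absolute constant $C$ and a forecaster, using no knowledge of the payoffs or of the horizon, whose regret is always at most $C$ times the smallest of*
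$$D_n(\ln N)^{3/2}+E_n(\ln N)^2,\qquad(D_n'+E_n)\ln N,$$
$$H_K\Big(\min_jD_n(\mu^j)\sqrt{\ln N}+E_n\ln N\Big),\qquad\min_jD_n'(\mu^j)\big(\sqrt{\ln N}+\ln K\big)+E_n\ln(NK).$$
*The first two bounds are achieved together by a forecaster that is invariant under translations and positive rescalings of the payoffs.*

*Proof.* Apply Theorems 2 and 4 to the list $x_1,\dots,x_N$ and to the given list. This yields four forecasters. Forecaster $i$ has a bound $\alpha_iD+\beta_iE$, where we may take $\beta_i\ge1$. The bound is valid while $E_t\le E$ and $d_t^i\le D$, where $d^i_t$ is observable and nondecreasing in $t$.

Let $B_t^i=\alpha_id_t^i+\beta_iE_t$ and $B_t=\min_iB_t^i$. By (2), it suffices to achieve regret at most $44B_n$.

Play uniformly until $B_t>0$; this is epoch $0$. If an epoch ends at time $t$, the next one has budget $B=2B_t$. It ends when $B_t$ first exceeds this budget. At round $t+1$ of the epoch, take the smallest $i$ with $B_t^i\le B$. Follow forecaster $i$, simulated from round $1$ with $D=B/\alpha_i$ and $E=B/\beta_i$.

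Let $b_r$ be the value of $B_t$ at the end of epoch $r$, where the last epoch is cut at $n$ and $b_{-1}=0$. Epoch $r$ consists of at most four segments, in each of which a single forecaster is followed. A segment without its last round costs at most $2B=4b_{r-1}$. Its last round $t$ costs at most $E_t\le b_r$.

The values $b_r$ at least double from one completed epoch to the next. Hence $\sum_rb_{r-1}\le2B_n$ and $\sum_rb_r\le3B_n$, and the regret is at most $4(8+3)B_n$.

Finally, suppose that only the list $x_1,\dots,x_N$ is used. Then all decisions depend on the payoffs only through differences within a round. All parameters are homogeneous of degree one in these differences. This proves the invariance. ∎

### 4.3. Extension to the variance of the leader

Cesa-Bianchi, Mansour and Stoltz were motivated by bounds in terms of the variance of the best action. Hazan and Kale (2010) obtained such a bound, with a maximum over the successive leaders. Its translation-invariant version is
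$$\mathrm{VAR}_n=\inf_\mu\max_{t\le n}\min_{a\in\mathbb R}\sum_{s=1}^t(x_{k_t^*,s}-\mu_s-a)^2,$$
where the infimum is over all real sequences.

**Corollary 1.** *There is a forecaster without parameters whose regret is at most $C(\sqrt{\mathrm{VAR}_n}+E_n)\ln N$, for an absolute constant $C$.*

*Proof.* We use the optimistic step of Rakhlin and Sridharan (2013). Write $\bar z_t$ for the average of $z_1,\dots,z_t$, with $\bar z_0=0$. Let $g_{k,t}=\bar x_{k,t-1}$ and $y_{k,t}=x_{k,t}-g_{k,t}$. The range of the $y_{k,t}$ in round $t$ is at most $2E_t$.

Run `prod-var` with the candidates $y_1,\dots,y_N$, and with $y$ in place of $x$ inside all norms. Let $E$ bound the ranges of both $x$ and $y$. At round $t+1$, maximize $F_t(u)+\sum_{j,k}u_{j,k}g_{k,t+1}$. Inequality (6) holds for this objective. The rest of the proof, applied to $y$, gives
$$F_{t+1}(u')\le F_t(u)+\sum_{j,k}u_{j,k}(g_{k,t+1}+y_{k,t+1})\le\max F_t+\widehat x_{t+1}.$$
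So (7) holds with $\Phi_t=\max F_t$, and Theorem 4 and the doubling trick carry over.

It remains to bound the new value of $D_n'$. For any sequence $z$,
$$\min_a\sum_{s\le t}(z_s-a)^2=\sum_{s=2}^t\frac{s-1}s(z_s-\bar z_{s-1})^2 .$$
Given $\mu$, put $\mu_1'=x_{1,1}$ and $\mu_s'=\mu_s-\bar\mu_{s-1}$ for $s\ge2$. Applying the identity to $z=x_{k_t^*}-\mu$, we obtain
$$\|y_{k_t^*}-\mu'\|_t^2\le E_n^2+2\min_a\sum_{s\le t}(z_s-a)^2 .$$
Thus the new value of $(D_n')^2$ is at most $E_n^2+2\,\mathrm{VAR}_n$. ∎

Since $\mathrm{VAR}_n\le(D_n')^2$, Theorem 7 below shows that the factor $\ln N$ cannot be improved.

## 5. Lower bounds

Both constructions use random payoffs in $\{-\varepsilon,0,\varepsilon\}$, with $\varepsilon$ arbitrarily small. The horizon is bounded, and every payoff has nonpositive conditional mean given the past. Hence every forecaster has expected regret at least $\mathbb E X_n^*$, and so has at least this regret on some realization. The letter $\zeta$ denotes independent uniform signs.

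### 5.1. Tied leaders

The idea is to let groups of actions move apart by about $\sqrt{2\ln N}$. Meanwhile, each group keeps one of its members tied for the lead, by repeatedly spending a small part of its population on independent random walks. Every group's translation therefore stays admissible, even while that group is far behind.

Fix $\delta<1/10$ with $1/\delta$ an integer, and fix an integer $m\ge1$. Let $1/\varepsilon$ be a multiple of $m!/\delta$. An action receives $0$ whenever no other payoff is specified. The adversary keeps a *ceiling*, initially $0$, which no cumulative payoff ever exceeds. The *depth* of an action is the ceiling minus its cumulative payoff.

A *tournament* starts with $P$ actions that have depth $0$ and identical past payoffs. Let
$$h=\big\lfloor(1-4\delta)\sqrt{2\ln P}\big\rfloor .$$
Form $m$ families of $\lfloor P/m\rfloor$ actions. In each family, set aside $\lfloor P^\delta\rfloor$ disjoint *batches* of $\lceil P^{1-3\delta}\rceil$ actions. Each batch will be used at most once.

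The unused actions of a family always receive the same payoff. Their payoff sequence, from round $1$ on, is the *path* of the family, and their depth is the depth of the family. There are two kinds of moves.

- A *duel* takes one round. Two surviving families of positive depth are selected. Their unused actions receive $\varepsilon\zeta$ and $-\varepsilon\zeta$ respectively.
- A *lift* takes $(1-\delta)\varepsilon^{-2}$ rounds and uses one new batch of every surviving family. In each of these rounds $t$, the $l$-th action of each of these batches receives $\varepsilon\zeta_{l,t}$, unless it is at the ceiling. The signs $\zeta_{l,t}$ are shared by the families.

The tournament has stages $i=m,m-1,\dots,2$. Stage $i$ starts with $i$ surviving families of depth $0$. The adversary raises the ceiling by $h/i$ and performs a lift. It then plays duels as long as two surviving families have positive depth, inserting a lift after every $\delta\varepsilon^{-2}$ duels.

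The depths of the surviving families are nonnegative multiples of $\varepsilon$ with sum $h$. So the stage ends with one family at depth $h$, which is eliminated, and all the others at depth $0$. In total, the ceiling rises by $h(H_m-1)$.

An *extended* tournament also has a stage $i=1$, which consists only of raising the ceiling by $h$ and performing a lift. The total rise is then $hH_m$.

The tournament *aborts* if a lift is due and no batch is left, or if a lift ends and one of its batches has no action at the ceiling. All later payoffs are then zero.

**Lemma 4.** *Let $P$ be large enough in terms of $\delta$, let $m\le P^{\delta/2}$, and let $\varepsilon$ be small enough. Then the following hold for a tournament, extended or not.*

*(i) At every round $t$, and for the path $\mu$ of every surviving family, some leader $k$ satisfies $\|x_k-\mu\|_t\le1$. Moreover $X_t^*\ge0$.*

*(ii) Every family has at least $P/(2m)$ actions outside its batches.*

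*(iii) Given the past, the tournament aborts with probability at most $P^{-\delta/3}$.*

The proof is in the Appendix.

**Theorem 6.** *As $N\to\infty$,*
$$\mathcal V(N,\infty)\ge\Big(\frac{2\sqrt2}3-o(1)\Big)(\ln N)^{3/2}.$$
*If $\ln K=o(\ln N)$, then $\mathcal V(N,K)\ge(1-o(1))H_K\sqrt{2\ln N}$.*

*Proof.* Each lift uses new actions, so the games below last at most $n=N\varepsilon^{-2}$ rounds. We pad them with zero payoffs to this length.

For the second claim, play one extended tournament with $P=N$ and $m=K$. Take the paths of the $K$ families as the candidates. By Lemma 4(i), the path $\mu$ of a family that survives to the end has $D_n(\mu)\le1$. By Lemma 4(iii),
$$\mathbb EX_n^*\ge(1-N^{-\delta/3})\,hH_K .$$
Let $N\to\infty$ and then $\delta\to0$.

For the first claim, fix $m\ge2$ and let $L=\ln N$. Play successive tournaments $r=0,1,\dots$ with $P_r=\lceil N(2m)^{-r}\rceil$ actions, as long as $N(2m)^{-r}\ge N^\delta$. Each tournament after the first is played among unused actions of the family that won the previous one. Lemma 4(ii) ensures that there are enough of them.

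Let $\mu$ be the path of a family that survives at the end of the game. Up to any earlier round, $\mu$ coincides with the path of a family that was surviving at that round. So $D_n(\mu)\le1$ by Lemma 4(i).

The probability that some tournament aborts is at most $(L+1)N^{-\delta^2/3}=o(1)$. If none aborts, then $X_n^*$ equals the final ceiling, and
$$X_n^*=(H_m-1)\sum_r\big\lfloor(1-4\delta)\sqrt{2\ln P_r}\big\rfloor\ge(1-4\delta)\frac{H_m-1}{\ln(2m)}\int_{\delta L}^L\sqrt{2z}\,dz-O(L).$$
The integral equals $\frac{2\sqrt2}3(1-\delta^{3/2})L^{3/2}$. Let $N\to\infty$, and then let $m\to\infty$ and $\delta\to0$. ∎

Theorems 2, 3 and 6 prove parts (a) and (b) of Theorem 1.

### 5.2. A designated leader

The next construction is a branching one, in the spirit of Gofer et al. (2013). It ends with the classical construction of Cesa-Bianchi et al. (1997). For independent standard Gaussian variables $Z_i$, let
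$$G_m=\mathbb E\max\{0,Z_1,\dots,Z_{m-1}\},$$
and recall that $G_m\sim\sqrt{2\ln m}$.

**Theorem 7.** *Let $K\le N$, $d=\lfloor\log_2K\rfloor$ and $m=\lfloor N/2^d\rfloor$. Then*
$$\mathcal V'(N,\infty)\ge\mathcal V'(N,K)\ge G_m+\frac d{\sqrt{2\pi}} .$$

*Proof.* The first inequality holds because a forecaster may ignore the candidates.

For the second, form $2^d$ families of $m$ actions, indexed by $j\in\{-1,1\}^d$. The remaining actions are eliminated at once. Eliminated actions receive $-\varepsilon$ in every round. Candidate $j$ is the payoff sequence of the first action of family $j$, and we repeat candidates if $K>2^d$. Let $1/\varepsilon$ be an even integer.

Stage $i=1,\dots,d$ lasts $1/(4\varepsilon^2)$ rounds. In round $t$ of this stage, every action of a surviving family $j$ receives $\varepsilon\zeta_tj_i$. At the end of the stage, the half of the surviving families that did worse is eliminated, with ties broken arbitrarily.

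A final stage lasts $\varepsilon^{-2}$ rounds. In it, the first action of the last surviving family receives $0$, and its other actions receive independent payoffs $\pm\varepsilon$. Let $\mu$ be the candidate of this family.

At the start of a stage, all surviving actions have the same cumulative payoff $Y$, and it is maximal. After each round of the stage, some surviving action has cumulative payoff at least $Y$, while all previously eliminated actions have less than $Y$. So every leader in a stage was surviving at its start, and agrees with $\mu$ before that stage. Within the stage it differs from $\mu$ by at most $2\varepsilon$ per round, or by at most $\varepsilon$ per round in the final stage. Hence $D_n'(\mu)\le1$.

By the central limit theorem and boundedness of second moments,
$$\mathbb EX_n^*\longrightarrow\frac d2\,\mathbb E|Z_1|+G_m=\frac{d}{\sqrt{2\pi}}+G_m\qquad\text{as }\varepsilon\to0.\qquad∎$$

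If $\ln K\le(\ln N)^{3/4}$, then $G_m\sim\sqrt{2\ln N}$. Otherwise $\sqrt{\ln N}=o(\ln K)$. Together with Theorem 4 and (8), this proves part (c) of Theorem 1.

### 5.3. What does invariance cost?

**Corollary 2.** *Suppose that a forecaster's probability assignments are unchanged by translations of the payoffs. Suppose also that, on all payoff sequences,*
$$\mathrm{Reg}_n\le\gamma_N\sqrt{\max_{t\le n}Q_t^*}+\varphi_N(n)\max_{k,\,t\le n}|x_{k,t}|,$$
*where $\varphi_N(n)=o(\sqrt n)$ for each $N$. Then $\gamma_N\ge\big(\frac{2\sqrt2}3-o(1)\big)(\ln N)^{3/2}$.*

*Proof.* Take a sequence from the proof of the first claim of Theorem 6, and translate it by the surviving path $\mu$. The forecaster's regret is unchanged. The translated sequence has $\max_tQ_t^*\le1$, payoffs bounded by $2\varepsilon$, and length $N\varepsilon^{-2}$. So the second term of the assumed bound vanishes as $\varepsilon\to0$. ∎

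Thus no translation-invariant forecaster satisfies (1) with a remainder of the usual form. Theorem 5 gives one that has the best possible order in $N$.

Cesa-Bianchi, Mansour and Stoltz illustrate the difficulty of choosing a translation with the first-order bound of Allenberg-Neeman and Neeman (2004). The same exponents apply there. Let $A_n$ be defined like $D_n$, with $\sum_{s\le t}|x_{k,s}-\mu_s|$ in place of $\|x_k-\mu\|_t$. Then $D_n^2\le E_nA_n$ always, while $E_nA_n\le2$ on the sequences of Theorem 6. So the optimal main term is of order $\sqrt{E_nA_n}\,(\ln N)^{3/2}$. With a designated leader, Theorems 5 and 7 give the factor $\ln N$ in the same way.

## 6. Discussion and open problems

The translation in the bound (1) can be chosen in hindsight. The price is a factor $(\frac23+o(1))\ln N$ in the main term, and it does not depend on the horizon. For a designated leader the factor is of order $\sqrt{\ln N}$. In that case a list of $e^{o(\sqrt{\ln N})}$ candidates costs nothing to first order, even when they depend on the current payoffs.

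Some questions remain.

- The ratio $\mathcal V'(N,\infty)/\ln N$ lies asymptotically between $1/(\sqrt{2\pi}\ln2)\approx0.58$ and $4$. Does it converge, and to what?
- What is the leading constant of $\mathcal V(N,K)$ when $K=N^\theta$ with $0<\theta<1$?
- Our sharp constants assume that $D$ is known, and our lower bounds concern the main term. What are the best constants when $D$ is unknown, and is the remainder $E(\ln N)^2$ in Theorem 3 necessary?

## Appendix: Proof of Lemma 4

*(i)* Fix a surviving family with path $\mu$. Consider first the lift that opens a stage. All actions outside the current batches are at or below the previous ceiling, and the unused actions of the family are exactly at it. If these unused actions lead, we have a leader at distance $0$ from $\mu$.

Otherwise, an action in one of the current batches leads. These batches started from the same cumulative payoff and share their signs. So the corresponding action in our family's batch also leads. It agrees with $\mu$ before the lift, and its squared distance from $\mu$ is therefore at most $1-\delta$.

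Now consider any later round of the stage. Let $k$ be an action of the family's batch that was at the ceiling at the end of the most recently completed lift. It is still at the ceiling, so it is a leader. It differs from $\mu$ only during its own lift and during the duels played since. There are at most $\delta\varepsilon^{-2}$ such duels, and the difference is at most $\varepsilon$ in each round. Hence
$$\|x_k-\mu\|_t^2\le(1-\delta)+\delta=1 .$$
In both cases $X_t^*$ is at least the previous ceiling, which is nonnegative.

*(ii)* The batches of a family contain at most $2P^{1-2\delta}$ actions. Since $P/(2m)\ge P^{1-\delta/2}/2$, for large $P$ we have
$$\lfloor P/m\rfloor-2P^{1-2\delta}\ge P/(2m).$$

*(iii)* An action that starts a lift has a depth that is a multiple of $\varepsilon$ and at most $h$. It reaches the ceiling whenever its signs satisfy $\varepsilon\sum_t\zeta_{l,t}\ge h$. As $\varepsilon\to0$, the probability of this event tends to $\mathbb P(Z_1\ge h/\sqrt{1-\delta})$.

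We have $h^2/(2(1-\delta))\le(1-4\delta)\ln P$, and $\ln\mathbb P(Z_1\ge z)\sim-z^2/2$ as $z\to\infty$. So the probability is at least $P^{-1+7\delta/2}$ when $P$ is large and $\varepsilon$ is small. The actions of one batch have independent signs. Hence the probability that none of them reaches the ceiling is at most $\exp(-P^{\delta/2})$. There are at most $P$ batches in all.

It remains to count the lifts. In each duel, the sum of the squared depths of the surviving families increases by $2\varepsilon^2$ in conditional expectation. This sum never exceeds $h^2$. By optional stopping, a stage has at most $h^2/(2\varepsilon^2)$ duels in expectation. It therefore calls for at most $1+h^2/(2\delta)$ lifts in expectation.

By Markov's inequality, the batches run out with probability at most $m\big(1+h^2/(2\delta)\big)P^{-\delta}$. Altogether, the tournament aborts with probability at most
$$P\exp(-P^{\delta/2})+P^{-\delta/2}\big(1+\delta^{-1}\ln P\big),$$
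which is at most $P^{-\delta/3}$ for large $P$. ∎

## References

C. Allenberg-Neeman and B. Neeman. Full information game with gains and losses. *ALT*, 2004.

Y. Azar, A. Broder, and M. Manasse. On-line choice of on-line algorithms. *SODA*, 1993.

A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online linear optimization with many hints. *NeurIPS*, 2020. arXiv:2010.03082.

A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39, 1992.

N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007. arXiv:math/0602629.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. *COLT*, 2021. arXiv:2102.01046.

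S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, 15, 2014.

Y. Freund, N. Harvey, V. Portella, Y. Qi, and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014. arXiv:1402.2044.

E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for branching experts. *COLT*, 2013.

E. Hazan and S. Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. *Machine Learning*, 80, 2010.

W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

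J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*, 2014.
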